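\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Rob}{\mathsf{Rob}}
\newcommand{\ER}{^{\mathrm{ER}}}
\newcommand{\PC}{^{\mathrm{PC}}}
\newcommand{\CI}{^{\mathrm{CI}}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\sens}{\mathsf{sens}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\DT}{\mathsf{DT}}
\newcommand{\Ex}{\operatorname*{\mathbf{E}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}

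\title{Adversarial Robustness and Circuit Depth:\\ Optimal Bounds and the Necessity of Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When instances are uniform over $\bits^n$, a classifier with constant error can be defeated by flipping $O(\sqrt n)$ bits. We ask how much computation a classifier needs in order to come anywhere near this limit.

We first determine the answer for bounded-depth circuits. For every fixed $d\ge2$, the largest robustness that circuits of depth $d$ and size $s$ can have at constant error is
\[
\Theta\big((\log s)^{d-1}/\log\log s\big),
\]
however large the dimension is. For polynomial size this replaces $\sqrt n$ by a polylogarithm. A polynomial-time attack that sees only labels achieves the bound. If both classes have to be robust, the exponent drops to $\max\{d-2,1/2\}$. As a result, classifying robustly can cost one more layer than classifying accurately.

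We then turn to arbitrary classifiers. If the ground truth is such a circuit, no classifier of any kind does noticeably better than a constant one against $\omega((\log s)^{d-1})$ corrupted bits, and this is tight. Moreover, every balanced classifier that withstands $r$ flips on a constant fraction of the instances computes the majority of $r$ bits through a constant-depth reduction. So, under such reductions, polynomial robustness is equivalent to computing majority. The optimal distance bound extends to every product distribution, and a polylogarithmic bound extends to bounded-degree Markov random fields with a constant spectral gap.
\end{abstract}

\tableofcontents

\section{Introduction}
An adversarial example is a slightly modified test instance on which a classifier fails. One explanation for such examples is geometric: in high dimension, almost every point is close to every set of noticeable measure. Diochnos, Mahloujifar and Mahmoody~\cite{DMM18} made this precise for the uniform distribution $U_n$ over $\bits^n$. Applying Harper's inequality~\cite{Har66} to the error region, they showed that $O(\sqrt n)$ bit flips raise the risk of any classifier from $0.01$ to $0.99$. They also computed the robustness of monotone conjunctions. They asked about richer concept classes, about other distributions, and about efficient attacks.

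\paragraph{Our general goal.}
The $\sqrt n$ bound is attained when the error region is a Hamming ball, and recognizing a Hamming ball means counting. The geometric argument does not take into account what the classifier or the ground truth can compute. We want to know how much robustness a given amount of computation allows, and which computation a robust classifier is forced to perform.

\paragraph{Studying bounded-depth circuits.}
Our main model is the class of constant-depth circuits with AND and OR gates. Conjunctions are its first level. It also contains decision trees, decision lists, DNF and CNF formulas, and transformers with unique hard attention~\cite{HAF22}. It has been a central class for learning under $U_n$ since~\cite{LMN93}. These circuits are known to be stable under \emph{random} noise: at polynomial size they tolerate $n/\mathrm{polylog}(n)$ random flips~\cite{LMN93,Bop97}. We will see that the reason for this stability also makes them fragile under chosen flips.

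\paragraph{Related previous work.}
Concentration of measure gives bounds for arbitrary classifiers on spheres, Gaussian spaces and product spaces~\cite{GMF18,FFF18,MDM19}. Polynomial-time attacks of the same order were found in~\cite{MM19,EMM20,BEMN25}. In Hamming distance all of these bounds are of order $\sqrt n$. Other attacks use the structure of piecewise linear or random networks~\cite{SSRD19,DKL21}. The law of robustness~\cite{BS21,Shm26} relates the number of parameters to the Lipschitz constant of a function that fits noisy labels. Computational gaps between accurate and robust classification are known for specially designed distributions~\cite{BPR18,DNV19,Nak19}.

The closest technical work is in Boolean complexity. Boppana~\cite{Bop97} bounded the average sensitivity of depth-$d$, size-$s$ circuits by $O(\log s)^{d-1}$. Cohen, Ganor and Raz~\cite{CGR14} used random restrictions to show that such circuits cannot detect slightly biased sources. Either idea leads quickly to a robustness bound of order $(\log s)^{d-1}$; see Theorem~\ref{thm:pass}. We have not seen that consequence stated, and it turns out not to be the true order. Talagrand's inequality for certifiable functions~\cite{Tal95} already gives a bound of order $\sqrt w$ on the distance to a width-$w$ DNF of constant volume, which is essentially the case $d=2$ of Theorem~\ref{thm:or}. Approximations of majority by bounded-depth circuits were studied in~\cite{OW07,Ama09}, and one-sided approximations by DNFs in~\cite{BHST14}.

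\paragraph{Discussion.}
A single threshold gate can have robustness $\Theta(\sqrt n)$, so no polylogarithmic bound holds for all neural networks on all tasks. Two of our results nevertheless apply to every classifier. Corollary~\ref{cor:any} restricts only the ground truth, and Theorem~\ref{thm:maj} makes no assumption on complexity at all. Our distributions have independent or weakly dependent features, and we make no claim about natural images.

\subsection{Our Contribution and Results}
Table~\ref{tbl} summarizes the bounds.

\begin{table}[ht]
\centering
\caption{The largest number of flips that can be withstood. The depth $d\ge2$ and all probabilities are constants. The lower bounds in rows 2--5 assume $n\ge(\ln s)^{2d-1}$.}\label{tbl}
\smallskip
\begin{tabular}{|l||c|c|}\hline
Setting & Number of flips & Reference\\\hline\hline
Arbitrary error region & $\Theta(\sqrt n)$ & \cite{DMM18}\\\hline
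Depth $d$, size $s$ & $\Theta((\log s)^{d-1}/\log\log s)$ & Thms.~\ref{thm:main}, \ref{thm:tight}\\\hline
Both classes robust, $d=2$ & $\Theta(\sqrt{\log s})$ & Thm.~\ref{thm:or}\\\hline
Both classes robust, $d\ge3$ & $(\log s)^{d-2}$, up to $O(\log\log s)$ & Thm.~\ref{thm:or}\\\hline
Any classifier, concept of depth $d$, size $s$ & $\Theta((\log s)^{d-1})$ & Cor.~\ref{cor:any}\\\hline
Depth $d$, size $s$, gates modulo a prime & at most $(\log sn)^{O(d)}$ & Cor.~\ref{cor:maj}\\\hline
\end{tabular}
\end{table}

\paragraph{Optimal bounds for bounded-depth circuits.}
In Section~\ref{sec:main} we prove an isoperimetric inequality for sets accepted by small circuits. The dimension does not appear in it, and for every depth it gives the right robustness up to a constant factor. We also show that one of the two classes of a circuit always obeys a stronger bound. This gives an unconditional gap between accurate and robust classification on a natural task, namely majority under $U_n$.

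\paragraph{Efficient attacks and arbitrary classifiers.}
In Section~\ref{sec:attack} we reach the optimal number of flips with a polynomial-time attack that queries only labels. A simpler attack, which makes one pass over the coordinates, loses only a factor $\log\log s$. It yields a barrier for all classifiers whenever the ground truth is a small circuit.

\paragraph{Robust classifiers compute majority.}
In Section~\ref{sec:maj} we prove a converse to the example of the Hamming ball: majority reduces to every balanced robust classifier. Section~\ref{sec:beyond} then treats distributions other than $U_n$.

\medskip
The main tool is Lemma~\ref{lem:master}. It bounds the distance to a set by the size of a certificate for that set inside a random subcube. The switching lemma controls such certificates as long as the density of free coordinates is below about $(\log s)^{1-d}$. To get the optimal bound we go past this density by a factor $\log\log s$, and count the minimal ways of leaving the set (Lemma~\ref{lem:cert}).

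\section{Definitions of Adversarial Risk, Robustness and Circuits}\label{sec:defs}

\paragraph{Notation.}
For $\cA\subseteq\bits^n$ let $\vol(\cA)=|\cA|/2^n$. We identify a set with its indicator function. Hamming distance is denoted by $\HD$, and distances involving sets are minima over their elements. The point $x\oplus T$ is $x$ with the coordinates in $T$ flipped, and $|x|$ is the number of ones in $x$. Coordinate $i$ is \emph{sensitive} for $f$ at $x$ if $f(x\oplus\{i\})\ne f(x)$. The number of such coordinates is $\sens_f(x)$. Unless stated otherwise, $x$ and $X$ are drawn from $U_n$.

We use the three notions of~\cite{DMM18}: error region (ER), prediction change (PC), and corrupted instance (CI).

\begin{definition}[Risk and robustness]
Let $h,c\colon\bits^n\to\bits$ be a hypothesis and a concept, and let $\Risk(h,c)=\Pr[h(x)\ne c(x)]$. The quantities $\Risk_r\ER(h,c)$, $\Risk_r\PC(h)$ and $\Risk_r\CI(h,c)$ are the probabilities that some $x'$ with $\HD(x,x')\le r$ satisfies, respectively,
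\[
h(x')\ne c(x'),\qquad h(x')\ne h(x),\qquad h(x')\ne c(x).
\]
In each case the robustness $\Rob$ is the expected distance from $x$ to the nearest such $x'$.
\end{definition}

\begin{definition}[Circuits]
A \emph{$(d,s)$-circuit} has at most $s$ AND and OR gates of unbounded fan-in, and at most $d$ gates on any path. Its inputs are literals and constants. A \emph{$(d,s)$-set} is an intersection of two sets, possibly equal, that are accepted by $(d,s)$-circuits.
\end{definition}

The negation of a $(d,s)$-circuit is again one. So if $h$ and $c$ are $(d,s)$-circuits, the error region $\{h\ne c\}$ is a union of two $(d,s)$-sets. Throughout, $d\ge2$ is fixed, $s\ge16$, and implied constants may depend on $d$. We put
\[
\ell=\ln s,\qquad \Lambda=\frac{\ell^{d-1}}{\ln\ell},\qquad \lambda=\kappa\ell^{d-2},\qquad L=\kappa\ell^{d-1},
\]
where $\kappa=\kappa(d)\ge1$ is the constant in the switching lemma (Lemma~\ref{lem:switch}).

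\begin{definition}[Subcubes and certificates]
A set $S\subseteq[n]$ is \emph{$p$-random} if it contains each coordinate independently with probability $p$. It is always independent of $X$. Let $\cQ(x,S)=\{x\oplus T: T\subseteq S\}$. For $x\in\cE$ define
\[
\cert_\cE(x,S)=\min\{|J| : J\subseteq S,\ \cQ(x,S\setminus J)\subseteq\cE\}.
\]
We say that the coordinates in $J$ are \emph{frozen}.
\end{definition}

\section{Optimal Bounds on Risk and Robustness for Bounded-Depth Circuits}\label{sec:main}

We state the three theorems of this section and their consequences first. The proofs of the theorems follow in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}[Isoperimetry for circuits]\label{thm:main}
There is a constant $C=C(d)$ with the following property. If $\cE$ is a $(d,s)$-set of volume $\mu\ge1/s$, and $\cB\subseteq\bits^n$ is any set of volume $\delta>0$, then
\[
\HD(\cE,\cB)\le C\cdot\frac{(\ln s)^{d-1}}{\ln\ln s}\cdot\ln\frac{2}{\mu\delta}.
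\]
\end{theorem}

\begin{corollary}[Risk and robustness]\label{cor:main}
Let $h,c$ be $(d,s)$-circuits with $\mu=\Risk(h,c)\ge2/s$. Then
\[
\Risk_r\ER(h,c)\ge1-\frac4\mu e^{-r/(C\Lambda)}\qquad\text{and}\qquad\Rob\ER(h,c)\le C\Lambda\Big(1+\ln\frac4\mu\Big).
\]
If a $(d,s)$-circuit $h$ predicts each label with probability at least $\mu\ge1/s$, then $\Rob\PC(h)\le2C\Lambda(1+\ln(2/\mu))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\cB=\{x:\HD(x,\cE)>r\}$. This gives
\[
\Pr[\HD(x,\cE)>r]\le\min\{1,\,2e^{-r/(C\Lambda)}/\vol(\cE)\}.
\]
Integrating over $r$ gives $\Ex\HD(x,\cE)\le C\Lambda(1+\ln(2/\vol(\cE)))$. For the first claim take a $(d,s)$-set of volume at least $\mu/2$ inside the error region. For the second, add the bounds for $h^{-1}(0)$ and $h^{-1}(1)$.
\end{proof}

\paragraph{Example.}
If the hypothesis and the concept are DNF or CNF formulas of polynomial size, then $O(\log n/\log\log n)$ flips raise the error from $1\%$ to $99\%$.

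\medskip
The robustness bound is optimal in both $s$ and $\mu$.

\begin{theorem}[Matching construction]\label{thm:tight}
Let $s$ be large enough, let $n\ge\ell^{2d-1}$, and let $1\le t\le\ell$ be an integer. Some $(d,s)$-circuit $h$ accepts a set $\cE$ with $0.49^t\le\vol(\cE)\le0.51^t$ and $\Ex\HD(x,\cE)=\Omega(t\Lambda)$. In particular $\Rob\PC(h)=\Omega(t\Lambda)$, and $\Rob\ER(h,c)=\Omega(t\Lambda)$ for $c\equiv0$.
\end{theorem}

Average robustness can be large because of just one class. We say that \emph{both classes are robust} at radius $r$ if, for each label $b$, a constant fraction of the instances have $h\equiv b$ on their whole ball of radius $r$. One of $h$ and $\neg h$ has an OR gate on top, so the next theorem limits this radius.

\begin{theorem}[The weaker class]\label{thm:or}
Let $\cE$ be accepted by a $(d,s)$-circuit whose top gate is an OR, and let $\cB$ be any set. Let their volumes be $\mu,\delta>0$. Then
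\[
\HD(\cE,\cB)\le
\begin{cases}
\sqrt{2(\log_2(s/\mu)+2)\ln\frac1{\mu\delta}}&\text{if }d=2,\\[4pt]
O\big(\ell^{d-2}\ln\frac2{\mu\delta}\big)&\text{if }d\ge3.
\end{cases}
\]
\end{theorem}

For $d=2$ the order $\sqrt\ell$ is attained by the majority of $\lfloor\log_2s\rfloor-1$ bits. For $d\ge3$, Lemma~\ref{lem:build} gives circuits with both classes robust at radius $\Omega(\ell^{d-2}/\ln\ell)$.

\begin{corollary}[Robustness costs a layer]\label{cor:layer}
Let $n$ be large and odd, let $c$ be the majority of $n$ bits, and let $r=0.01\sqrt n$.
\begin{enumerate}
\item Some depth-$d$ circuit $h$ of size $\exp(O(n^{1/(2d-2)}))$ has $\Risk(h,c)\le0.01$.
\item Every depth-$d$ circuit $h$ with $\Risk_r\CI(h,c)\le0.4$ has size $\exp(\Omega(n))$ if $d=2$, and size $\exp(\Omega(n^{1/(2d-4)}))$ if $d\ge3$.
\item For $d\ge3$, some depth-$d$ circuit $h$ of size $\exp(O((n\ln^2n)^{1/(2d-4)}))$ has $\Risk_r\CI(h,c)\le0.04$.
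\end{enumerate}
\end{corollary}
\begin{proof}
The first item is the known Lemma~\ref{lem:known}(a). In the second, for each $b$ the set of $x$ with $h\equiv b$ on the ball of radius $r$ has volume at least $0.1$. So Theorem~\ref{thm:or} applies to $h$ or to $\neg h$, with $\mu,\delta\ge0.1$ and $\HD(\cE,\cB)>r$.

For the third item, take the circuit $H$ of Lemma~\ref{lem:build} with $N=n$ and with $d-1$ in place of $d$. It outputs $c(x)$ on the whole ball around $x$ whenever $\big||x|-n/2\big|\ge0.02\sqrt n$. By the central limit theorem this event has probability more than $0.96$.
\end{proof}

\subsection{Proving Theorems~\ref{thm:main} and~\ref{thm:or}}\label{sec:upper}

The first lemma holds for all sets. Its proof steers a random string using only a random subset of its coordinates. This device comes from $p$-tampering attacks~\cite{ACM14}, and it is close to the treatment of biased sources in~\cite{CGR14}.

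\begin{lemma}[Distance from certificates]\label{lem:master}
Let $\cE,\cB\subseteq\bits^n$ have volumes $\mu,\delta>0$. Let $0<p\le1$ and let $S$ be $p$-random. Then
\[
\HD(\cE,\cB)\le\frac1{2p}\ln\frac1{\mu\delta}+\Ex[\cert_\cE(X,S)\mid X\in\cE].
\]
\end{lemma}
\begin{proof}
Let $\varphi(y)=\HD(y,\cB)$, and let $\nu$ be the distribution proportional to $e^{-2p\varphi(y)}$. Flipping one bit changes this weight by a factor of at most $e^{2p}$. So under $\nu$, given any prefix, each value $b$ of the next bit has probability
\[
q_b\ge\frac1{1+e^{2p}}=\frac{1-\tanh p}2\ge\frac{1-p}2 .
\]
Generate $Y$ one bit at a time. If $i\notin S$, put $Y_i=X_i$. If $i\in S$, put $Y_i=b$ with probability $(q_b-(1-p)/2)/p$, where $q_b$ refers to the prefix $Y_1,\dots,Y_{i-1}$. Both $X_i$ and the event $i\in S$ are independent of this prefix. Hence $Y$ has law $\nu$, and always $Y\in\cQ(X,S)$.

Since $\varphi=0$ on $\cB$, we have $\Ex e^{2p\varphi(Y)}=1/\Ex e^{-2p\varphi(X)}\le1/\delta$. Conditioning on $X\in\cE$ increases this expectation by a factor of at most $1/\mu$. By Jensen's inequality,
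\[
\Ex[\varphi(Y)\mid X\in\cE]\le\frac1{2p}\ln\frac1{\mu\delta}.
\]
When $X\in\cE$, resetting the frozen coordinates of $Y$ to their values in $X$ gives a point of $\cE$. Thus $\HD(\cE,\cB)\le\varphi(Y)+\cert_\cE(X,S)$. Take conditional expectations.
\end{proof}

The trivial estimate $\cert_\cE(X,S)\le|S|$, with $p=1/\sqrt n$, recovers the order $\sqrt n$ of~\cite{DMM18}. Circuits have much smaller certificates.

Call the inputs of the top gate of a circuit its \emph{branches}. Literals and constants that feed the top gate directly are first grouped into one branch, using a gate of the same type. A $(d,s)$-circuit then has at most $s$ branches, and each is a $(d-1,s)$-circuit. Let $\DT(g\mid\cQ)$ be the decision tree depth of $g$ on a subcube $\cQ$. By Lemma~\ref{lem:switch}, every branch $g$ satisfies
\begin{equation}\label{eq:branch}
\Pr[\DT(g\mid\cQ(X,S))\ge t]\le(p\lambda)^t .
\end{equation}
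Freezing the coordinates that the tree queries on input $X$ makes $g$ constant on the remaining subcube.

\begin{proof}[Proof of Theorem~\ref{thm:or}]
Let $d\ge3$ and $p=1/(2\lambda)$. Every $X\in\cE$ satisfies some branch, and it is enough to keep that branch satisfied. By \eqref{eq:branch} and a union bound,
\[
\Ex[\cert_\cE(X,S)\mid X\in\cE]\le\sum_{t\ge1}\min\{1,(s/\mu)2^{-t}\}\le w,\qquad\text{where }w=\log_2(s/\mu)+2 .
\]
Lemma~\ref{lem:master} gives $\HD(\cE,\cB)\le\lambda\ln(1/(\mu\delta))+w$. This is the claim, because $\lambda\ge\ell$.

For $d=2$ the circuit is a DNF with at most $s$ terms of width two or more. Let $W(X)$ be the least width of a term satisfied by $X$. The same sum shows that $\Ex[W(X)\mid X\in\cE]\le w$. We freeze the coordinates of that term that lie in $S$, which costs at most $pw$ on average. Put $a=\ln(1/(\mu\delta))$, which we may assume is positive. If $a\le2w$, apply Lemma~\ref{lem:master} with $p=\sqrt{a/(2w)}$. Otherwise note that some satisfiable term has width at most $w$, so $\HD(\cE,\cB)\le w\le\sqrt{2wa}$.
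\end{proof}

With an AND gate on top, all branches must stay satisfied. The switching lemma for the whole circuit says nothing once $p>1/L$. The next lemma shows that certificates stay small beyond that point. It uses Nisan's observation~\cite{Nis91} that after a minimal sensitive block is flipped, each of its coordinates is sensitive.

\begin{lemma}[Certificates beyond the switching threshold]\label{lem:cert}
Let $\cE$ be a $(d,s)$-set of volume $\mu\ge1/s$. Let $S$ be $p$-random, where $p=(\ln\ell)/(100L)$. Then
\[
\Ex[\cert_\cE(X,S)\mid X\in\cE]=O\Big(\frac{\ell}{\ln\ell}\ln\frac2\mu\Big).
\]
\end{lemma}
\begin{proof}
Write $\cE=\cE_1\cap\cE_2$, and let $\cG$ be the set of the at most $2s$ branches of the two circuits. Let $\cP$ be the intersection of those $\cE_j$ whose top gate is an AND. If there are none, let $\cP=\bits^n$.

\emph{The OR gates.} Let $D=\max_{g\in\cG}\DT(g\mid\cQ(X,S))$. Since $p\lambda=(\ln\ell)/(100\ell)\le\ell^{-1/2}$ and $\mu\ge1/s$, inequality \eqref{eq:branch} gives
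\begin{equation}\label{eq:D}
\Ex[D\mid X\in\cE]\le\sum_{t\ge1}\min\{1,2s^2\ell^{-t/2}\}=O(\ell/\ln\ell).
\end{equation}
For $X\in\cE$, freeze at most $2D$ coordinates so that each circuit with an OR on top accepts the whole remaining subcube. Let $S'\subseteq S$ be the coordinates that remain free.

\emph{Minimal exits.} Call $T$ a \emph{minimal exit} of $x\in\cE$ if $x\oplus T\notin\cE$, while $x\oplus T'\in\cE$ for all $T'\subsetneq T$. Let $N$ be the number of minimal exits $T\subseteq S$ of $X$ with $X\oplus T\notin\cP$, and let $N=0$ if $X\notin\cE$. Every minimal exit inside $S'$ is counted by $N$. After we freeze one coordinate from each of these, no exit is left. Hence
\begin{equation}\label{eq:cert}
\cert_\cE(X,S)\le2D+N .
\end{equation}
We count exits by their endpoints. If $T$ is a minimal exit of $x$ and $y=x\oplus T$, then $T$ is a nonempty set of coordinates that are sensitive for $\cE$ at $y$. The pair $(y,T)$ determines $x$, and $\Pr[T\subseteq S]=p^{|T|}$. Put $\sigma(y)=\sens_\cE(y)$ for $y\notin\cP$, and $\sigma(y)=0$ for $y\in\cP$. With $y$ uniform, we get
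\begin{equation}\label{eq:N}
\Ex N\le\Ex\big[(1+p)^{\sigma}-1\big]\le\Ex\big[p\sigma e^{p\sigma}\big].
\end{equation}

\emph{Two estimates on $\sigma$.} Every boundary edge of $\cE$ has exactly one endpoint in $\cE$, and $\sens_\cE\le\sens_{\cE_1}+\sens_{\cE_2}$. So Lemma~\ref{lem:sens} gives
\begin{equation}\label{eq:mean}
\Ex\sigma\le\Ex\sens_\cE=2\mu\Ex[\sens_\cE(X)\mid X\in\cE]\le20\mu L\ln(2/\mu).
\end{equation}
Next, if $y\notin\cP$, then some branch $g$ of a top AND gate vanishes at $y$. This branch equals $1$ on all of $\cE$, so $\sigma(y)\le\sens_g(y)$. Summing Lemma~\ref{lem:sens} over $\cG$ gives
\begin{equation}\label{eq:tail}
\Ex e^{\sigma/(5\lambda)}\le4s .
\end{equation}

\emph{Putting the estimates together.} If $\sigma\le50L$, then $e^{p\sigma}\le\sqrt\ell$. If $\sigma>50L=50\lambda\ell$, we use $2p\le1/(10\lambda)$ to get
\[
p\sigma e^{p\sigma}\le e^{2p\sigma}\le e^{\sigma/(10\lambda)}\le s^{-5}e^{\sigma/(5\lambda)} .
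\]
So \eqref{eq:N}, \eqref{eq:mean} and \eqref{eq:tail} give
\[
\Ex[N\mid X\in\cE]\le\frac{p\sqrt\ell\cdot20\mu L\ln(2/\mu)+4s^{-4}}{\mu}\le\frac{\sqrt\ell\,\ln\ell}5\ln\frac2\mu+1 .
\]
Since $\sqrt\ell\ln\ell=O(\ell/\ln\ell)$, the lemma follows from \eqref{eq:D} and \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:master} and~\ref{lem:cert}. Here $1/(2p)=50\kappa\Lambda$ and $\ell/\ln\ell\le\Lambda$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:tight}}\label{sec:lower}

We use the probabilistic amplification of~\cite{AB84,OW07,Ama09}, with parameters chosen so that the error is one-sided. For an integer $N$ put $\varepsilon=0.01/\sqrt N$ and
\[
\cW_\pm=\{x\in\bits^N:\pm(|x|/N-1/2)\ge\varepsilon\}.
\]
By the central limit theorem, both sets have volume more than $0.491$ when $N$ is large.

\begin{lemma}\label{lem:build}
For large $N$ there are circuits $G$ and $H$ of size $\exp(O((\sqrt N\ln N)^{1/(d-1)}))$ that reject all of $\cW_-$ and have the following properties. The circuit $G$ has depth $d$, has an AND on top, and accepts at least a $1-1/N$ fraction of $\cW_+$. The circuit $H$ has depth $d+1$ and accepts all of $\cW_+$.
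\end{lemma}
\begin{proof}
Let $m_0$ be the least positive integer for which $k=-m_0\ln(1/2+\varepsilon)$ satisfies $2\varepsilon(k/2)^{d-1}\ge3\ln N$. Then $k=\Theta((\sqrt N\ln N)^{1/(d-1)})$ and $k\le m_0$. For $1\le j\le d-1$ put $\eta_j=\varepsilon(k/2)^{j-1}$. For large $N$ we have $k^{-d}\le\eta_j\le1$ and $k\eta_{d-1}\ge3\ln N$.

Say that a random circuit has \emph{gap} $\eta$ if it accepts each point of one of the sets $\cW_\pm$ with probability at least $e^{-k}$, and each point of the other with probability at most $e^{-k(1+\eta)}$. We build $F_j$ of depth $j$ with gap $\eta_j$.

Let $F_1$ be the AND of $m_0$ independently and uniformly chosen variables. It accepts a point of $\cW_+$ with probability at least $e^{-k}$. It accepts a point of $\cW_-$ with probability at most $(1/2-\varepsilon)^{m_0}\le e^{-k-4\varepsilon m_0}$. So it has gap $\eta_1$.

For $j<d-1$, let $F_{j+1}$ be the AND of $m=\lfloor ke^{k(1+\eta_j)}(1-e^{-k})\rfloor$ independent copies of $\neg F_j$. An acceptance probability $q$ turns into $(1-q)^m$. If $q\le e^{-k(1+\eta_j)}$, this is at least $\exp(-mq/(1-q))\ge e^{-k}$. If $q\ge e^{-k}$, it is at most $\exp(-me^{-k})$, and
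\[
me^{-k}\ge k(1+k\eta_j)(1-2e^{-k})\ge k(1+k\eta_j/2)=k(1+\eta_{j+1}).
\]
So $F_{j+1}$ has gap $\eta_{j+1}$.

Now take the AND of $\lceil Ne^k\rceil$ independent copies of $\neg F_{d-1}$. Complement all inputs if needed, which exchanges $\cW_+$ and $\cW_-$. The resulting circuit accepts each point of $\cW_-$ with probability at most $e^{-N}$. It rejects each point of $\cW_+$ with probability at most $2Ne^{-k\eta_{d-1}}\le2/N^2$.

Draw $N$ independent copies of this circuit. Let $G$ be the first and let $H$ be their OR. By union bounds and Markov's inequality, one of the required properties fails with probability at most
\[
N2^Ne^{-N}+2^N(2/N^2)^N+2/N<1.
\]
All fan-ins are $e^{O(k)}$, so the sizes are $e^{O(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take $N=\lfloor(a\Lambda)^2\rfloor$, where $a=a(d)\in(0,1)$ is small. Then $\sqrt N\ln N\le2da\ell^{d-1}$, so $G$ has size at most $\sqrt s$. Its accepted set has volume between $0.49$ and $0.51$ and avoids $\cW_-$. The expected distance to this set is therefore at least
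\[
\Ex\max\{0,\,N/2-0.01\sqrt N-|x|\}=\Omega(\sqrt N).
\]
Let $h$ be the AND of $t$ copies of $G$ on disjoint blocks of variables. These fit, since $tN\le\ell^{2d-1}$. After merging the top gates, $h$ has depth $d$ and size at most $\ell\sqrt s\le s$. Volumes multiply over the blocks, and distances add.
\end{proof}

\section{Efficient Attacks and Inherent Bounds for Arbitrary Classifiers}\label{sec:attack}

The attacks in this section use only membership queries to the target set $\cE$. For prediction change, these are queries to the labels of $h$. For the error region, one queries $h$ and $c$, and attacks the two sets $\{h=1,c=0\}$ and $\{h=0,c=1\}$.

\begin{theorem}[Optimal attack]\label{thm:attack}
Fix $d\ge2$ and $\varepsilon>0$. There is a randomized algorithm that takes $s$, $x$ and a membership oracle for a $(d,s)$-set $\cE$, and runs in time $\mathrm{poly}(n,s)$. If $\vol(\cE)\ge\varepsilon$, then with probability at least $1-\varepsilon$ over $x$ and its own coins, it outputs $x'\in\cE$ with
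\[
\HD(x,x')=O\big((\ln s)^{d-1}/\ln\ln s\big).
\]
The implied constant and the polynomial depend only on $d$ and $\varepsilon$.
\end{theorem}

The second attack is essentially a single pass of the pointwise attack of Schott et al.~\cite{SRBB19}. Draw a uniform $y\in\cE$ by rejection sampling. Then, for $i=1,\dots,n$, replace $y_i$ by $x_i$ unless this would take $y$ out of $\cE$.

\begin{theorem}[One-pass attack]\label{thm:pass}
Let $\cE$ be a $(d,s)$-set of volume $\mu>0$. The one-pass attack makes at most $n+1/\mu$ queries on average. Its output $y$ is uniform over $\cE$, and $\Ex\HD(x,y)\le5L\ln(2/\mu)$.
\end{theorem}

Since the output is uniform over the target set, we obtain a bound that holds for every classifier.

\begin{corollary}[Inherent bound for simple concepts]\label{cor:any}
Let $c$ be a $(d,s)$-circuit whose less likely label has probability $\mu>0$. For every function $h\colon\bits^n\to\bits$ and every integer $r\ge1$,
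\[
\Risk_r\CI(h,c)\ge\mu\Big(1-\frac{5L\ln(2/\mu)}r\Big).
\]
\end{corollary}
\begin{proof}
Run the one-pass attack from the same $x$ into $c^{-1}(0)$ and into $c^{-1}(1)$. Call the outputs $y^0$ and $y^1$. By Markov's inequality, $\HD(y^0,y^1)\le2r$ with probability at least $1-5L\ln(2/\mu)/r$. In that event some point lies within distance $r$ of both. Whatever $h$ predicts there, the adversary succeeds on $y^0$ or on $y^1$. So the two class-conditional risks sum to at least this probability. Each class has weight at least $\mu$.
\end{proof}

\paragraph{Example.}
A constant classifier has risk $\mu$ at every radius. So if the ground truth is a balanced DNF of polynomial size, no classifier beats a constant one by more than $o(1)$ against $\omega(\log n)$ flips. The order $\ell^{d-1}$ is optimal in Corollary~\ref{cor:any}. By Lemma~\ref{lem:known}(a), a $(d,s)$-circuit $c$ can agree on $99\%$ of the inputs with the majority of $N=\Theta(\ell^{2d-2})$ bits. Taking $h$ to be that majority gives $\Risk_r\CI(h,c)\le0.05$ at $r=0.01\sqrt N$.

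\subsection{Proving Theorems~\ref{thm:attack} and~\ref{thm:pass}}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
Before step $i$, the bit $x_i$ is independent of $y$. So the step proposes to flip $y_i$ with probability $1/2$, and accepts if the result is in $\cE$. This transition is symmetric, so $y$ stays uniform over $\cE$. A disagreement remains at $i$ exactly when $x_i\ne y_i$ and $i$ is sensitive for $\cE$ at $y$. Therefore
\[
\Ex\HD(x,y)=\tfrac12\Ex[\sens_\cE(X)\mid X\in\cE].
\]
Apply Lemma~\ref{lem:sens} to the two circuits that define $\cE$.
\end{proof}

The optimal attack has two phases. The first moves $x$ into $\cE$ one coordinate at a time, as in~\cite{MM19,EMM20,BEMN25}. We analyze it through Marton's quadratic cost~\cite{Mar96}. The second phase uses Lemma~\ref{lem:cert} to undo flips that were not needed.

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Let $\mu=\vol(\cE)$. We may assume that $s\ge1/\varepsilon$. Let $p$ be as in Lemma~\ref{lem:cert}. We first describe the attack assuming that conditional probabilities are known exactly.

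\emph{First phase.} Having chosen $y_1,\dots,y_{i-1}$, let $M_b$ be the probability that a uniform extension of $(y_1,\dots,y_{i-1},b)$ lies in $\cE$. Put $y_i=1-x_i$ with probability $\max\{0,M_{1-x_i}-M_{x_i}\}/(M_0+M_1)$, and put $y_i=x_i$ otherwise. Given the prefix, $y_i=b$ with probability $M_b/(M_0+M_1)$. So $y$ is uniform over $\cE$.

Let $F=\{i:x_i\ne y_i\}$. The law of $(x_i,y_i)$ depends on the past only through the prefix of $y$. Hence, given all of $y$, the events $i\in F$ are independent, with probabilities
\[
\pi_i=\frac{\max\{0,M_{y_i}-M_{1-y_i}\}}{2M_{y_i}} .
\]
Put $\beta_i=|M_1-M_0|/(M_0+M_1)$. Given the prefix, the mean of $\pi_i^2$ is $\beta_i^2/(2+2\beta_i)\le\beta_i^2/2$. By Pinsker's inequality, this is at most the relative entropy of the conditional law of $y_i$ from a fair bit. The chain rule gives
\begin{equation}\label{eq:marton}
\Ex\sum_i\pi_i^2\le\ln(1/\mu).
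\end{equation}
Also, $\Pr[i\in F]$ is the average of $|M_1-M_0|/(4\mu)$ over \emph{uniform} prefixes. This is at most $\Pr[i\text{ is sensitive for }\cE\text{ at }X]/(4\mu)$. So \eqref{eq:mean} gives $\Ex|F|\le5L\ln(2/\mu)$.

\emph{Second phase.} Choose $F_1\subseteq F$ so that it contains every $i\in F$ with $\pi_i>p$, and no $i$ with $\pi_i\le p/2$. Let $t=\Theta(\ell/\ln\ell)$. Try all $T\subseteq F\setminus F_1$ with $|T|\le t$, and output $x\oplus(F_1\cup T)$ as soon as it lies in $\cE$.

By \eqref{eq:marton}, $\Ex|F_1|\le(2/p)\ln(1/\mu)=O(\Lambda)$. We may realize $F$ as $\{i:u_i<\pi_i\}$, where the $u_i$ are uniform in $[0,1]$ and independent of each other and of $y$. Then $S=\{i:u_i<p\}$ is $p$-random, is independent of $y$, and contains $F\setminus F_1$. By Lemma~\ref{lem:cert} and Markov's inequality, for large enough constants the three bounds
\[
|F|=O(L),\qquad|F_1|=O(\Lambda),\qquad\cert_\cE(y,S)\le t
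\]
hold together with probability at least $1-\varepsilon/2$. The algorithm aborts if the first one fails.

Suppose that all three hold. Let $J$ be a smallest set of frozen coordinates, and put $T=J\cap(F\setminus F_1)$. Then $x\oplus(F_1\cup T)$ differs from $y$ only inside $S\setminus J$, so it lies in $\cE$. Thus the search succeeds, and it uses at most $|F_1|+t=O(\Lambda)$ flips. The number of candidates is at most $(|F|+1)^t=e^{O(\ell)}=\mathrm{poly}(s)$.

\emph{Estimating the probabilities.} Put $\theta=\varepsilon^2/4$. Call a prefix \emph{poor} if a uniform extension of it lies in $\cE$ with probability below $\theta$. Summing over the minimal poor prefixes shows that $y$ has a poor prefix with probability at most $\theta/\mu\le\varepsilon/4$. On all other runs, every denominator above is at least $\theta$.

By Hoeffding's inequality, $\mathrm{poly}(n,1/p)$ queries then give each flip probability to within $\varepsilon/(8n)$ and each $\pi_i$ to within $p/5$, except with total probability $\varepsilon/8$. We define $F_1$ by comparing the estimates with $3p/4$. The actual run can be coupled with the exact one so that, when the estimates are accurate, their flips differ with probability at most $\varepsilon/8$. The failure probabilities sum to at most $\varepsilon$.
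\end{proof}

\section{Robust Classifiers Compute Majority}\label{sec:maj}

In this section $\cE$ is an arbitrary set. An \emph{$\cE$-gate} is a gate that tests membership in $\cE$. All circuits are non-uniform.

\begin{theorem}\label{thm:maj}
Fix $\varepsilon>0$. Suppose that $\cE,\cB\subseteq\bits^n$ have volume at least $\varepsilon$, and that $\HD(\cE,\cB)\ge r$ for an integer $r\ge1$. Then the majority of $2r$ bits is computed by a circuit of size $\mathrm{poly}(n)$ with AND, OR, NOT and $\cE$-gates, whose depth is an absolute constant.
\end{theorem}

Call $h$ \emph{$(r,\varepsilon)$-robust} if it predicts each label with probability at least $\varepsilon$ and $\Risk_r\PC(h)\le1-2\varepsilon$.

\begin{corollary}\label{cor:maj}
Fix $0<\varepsilon\le0.1$.
\begin{enumerate}
\item Let $q$ be a fixed prime. If an $(r,\varepsilon)$-robust classifier is computed by a depth-$d$, size-$s$ circuit with AND, OR, NOT and $\mathrm{MOD}_q$ gates, then $r\le(\ln sn)^{O(d)}$.
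\item Let $\mathcal C$ be a class of function families that is closed under polynomial-size, constant-depth oracle circuits. Then $\mathcal C$ contains an $(n^{\Omega(1)},\varepsilon)$-robust family if and only if it contains majority.
\end{enumerate}
\end{corollary}
\begin{proof}
If $h$ is $(r,\varepsilon)$-robust, then for some label $b$ a set of volume at least $\varepsilon$ is at distance more than $r$ from $h^{-1}(b)$. Apply Theorem~\ref{thm:maj} with $\cE=h^{-1}(b)$. The first item now follows from Lemma~\ref{lem:known}(c). For the second, a circuit of size $\mathrm{poly}(n)$ has size $\mathrm{poly}(r)$ when $r=n^{\Omega(1)}$. Conversely, majority is itself $(0.01\sqrt n,\varepsilon)$-robust for large $n$.
\end{proof}

\paragraph{Example.}
The class $\mathsf{ACC}^0$ contains a classifier that is $(n^{\Omega(1)},0.1)$-robust if and only if $\mathsf{ACC}^0=\mathsf{TC}^0$. So extending the first item to composite moduli would separate these two classes.

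\subsection{Proving Theorem~\ref{thm:maj}}
We first show that some restriction of $\cE$ detects a bias of order $1/r$ in independent bits. Majority is then recovered by the reduction in Shaltiel and Viola~\cite{SV10}.

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
Write bits as $\pm1$. Let $f$ be the indicator of $\cE$, and let $\varphi(x)=\max\{0,1-\HD(x,\cE)/r\}$. Since $\varphi=1$ on $\cE$ and $\varphi=0$ on $\cB$,
\[
\operatorname{Cov}(f,\varphi)=\vol(\cE)(1-\Ex\varphi)\ge\varepsilon^2 .
\]

\emph{Detecting a small bias.} For a restriction $\rho$ and a free coordinate $i$, put $\widehat f_\rho(i)=\Ex[f_\rho(x)x_i]$, and define $\widehat\varphi_\rho(i)$ likewise. Reveal the coordinates of $x$ in a random order. By orthogonality of martingale increments,
\[
\operatorname{Cov}(f,\varphi)=\sum_{k=1}^n\frac1k\Ex_{\rho_k}\sum_{i\text{ free}}\widehat f_{\rho_k}(i)\,\widehat\varphi_{\rho_k}(i),
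\]
where $\rho_k$ is a uniform restriction with $k$ free coordinates. Hence some $\rho$ satisfies
\[
\sum_i\widehat f_\rho(i)\,\widehat\varphi_\rho(i)\ge\beta,\qquad\text{where }\beta=\frac{\varepsilon^2}{1+\ln n}.
\]
Put $a_i=\beta\widehat\varphi_\rho(i)$. One flip changes $\varphi$ by at most $1/r$, so $|a_i|\le1/(2r)$. Also $A=\sum_ia_i^2\le\beta^2\operatorname{Var}(\varphi_\rho)\le\beta^2/4$.

Let the free bits be independent with means $a_i$ in place of $0$, and expand $f_\rho$ in the Fourier basis. The linear terms raise the mean of $f_\rho$ by at least $\beta^2$. By Cauchy--Schwarz and Parseval, the terms of higher degree change it by at most $(e^A-1-A)^{1/2}\le A$. So the acceptance probability rises by at least $\beta^2/2$.

\emph{Separating two sums.} Let $z\in\{\pm1\}^{2r}$ and $1\le k\le r$. Fill each free coordinate $i$ independently, as follows. With probability $|a_i|r/k\le1$, use $-\operatorname{sign}(a_i)z_j$ for a uniform index $j$. Otherwise use a fresh uniform bit. The resulting bit has mean $0$ if $\sum_jz_j=0$, and mean $a_i$ if $\sum_jz_j=-2k$.

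Evaluate $f_\rho$ on $\Theta(n/\beta^4)$ independent such inputs. By Hoeffding's inequality and a union bound over the at most $2^{2n}$ strings $z$, we can fix the random choices so that the empirical mean is within $\beta^2/8$ of its expectation for every $z$. Each $\cE$-gate now reads only literals of $z$ and constants. The empirical means in the two cases are separated by $\beta^2/4=\Omega(1/\ln^2n)$. Lemma~\ref{lem:known}(b) therefore gives a constant-depth circuit $T_k$ that accepts when the sum is $0$ and rejects when it is $-2k$.

\emph{Computing majority.} The circuit $Z=\bigwedge_kT_k$ accepts every string with sum $0$ and rejects every string with negative sum. For $0\le j\le2r$, let $z^{(j)}$ be $z$ with its first $j$ bits set to $-1$. The sums of these strings are even, decrease in steps of $0$ or $2$, and end at $-2r$. So $\bigvee_jZ(z^{(j)})=1$ exactly when $\sum_jz_j\ge0$.
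\end{proof}

\section{Beyond the Uniform Distribution}\label{sec:beyond}

Now let the $n$ features take values in arbitrary finite sets, and let $\HD$ count the features that differ. An input of a circuit may be any Boolean \emph{test} of a single feature, such as a comparison with a threshold. The definition of a $(d,s)$-set is otherwise unchanged.

\begin{theorem}[Product distributions]\label{thm:product}
Let $D$ be any product distribution. Let $\cE$ be a $(d,s)$-set and let $\cB$ be any set, with $D(\cE),D(\cB)\ge\varepsilon\ge1/s$. Then $\HD(\cE,\cB)=O(\Lambda\ln(2/\varepsilon))$. The implied constant depends only on $d$.
\end{theorem}
\begin{proof}
Draw two independent samples from $D$. For $z\in\bits^n$, let $x(z)$ take its $i$th feature from the sample selected by $z_i$. Put $\cE'=\{z:x(z)\in\cE\}$ and $\cB'=\{z:x(z)\in\cB\}$. Every test becomes a literal or a constant, so $\cE'$ is a $(d,s)$-set in $\bits^n$.

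For independent uniform $z$ and $z'$, the pair $(x(z),x(z'))$ has the law in Lemma~\ref{lem:reverse}. Hence $\Ex[\vol(\cE')\vol(\cB')]\ge\varepsilon^5$. Fix two samples for which this product is at least $\varepsilon^5$, and apply Theorem~\ref{thm:main} with $s^5$ in place of $s$. Finally, $\HD(\cE,\cB)\le\HD(\cE',\cB')$.
\end{proof}

A distribution $D$ is a \emph{Markov random field of degree $\Delta$} if there is a graph of maximum degree at most $\Delta$ such that the law of each feature, given all the others, depends only on its neighbors. Let $P_v$ be the conditional expectation given all features except $v$. The field has \emph{spectral gap $\gamma$} if
\[
\gamma\operatorname{Var}_D(f)\le\sum_v\|f-P_vf\|_{L^2(D)}^2\qquad\text{for all }f.
\]
Ising models at high temperature are the standard example.

\begin{theorem}[Dependent features]\label{thm:mrf}
Fix $d\ge2$, $\Delta\ge1$ and $\gamma,\varepsilon>0$. Let $D$ be a Markov random field of degree $\Delta$ with spectral gap $\gamma$. Let $\cE$ be a $(d,s)$-set and let $\cB$ be any set, with $D(\cE),D(\cB)\ge\varepsilon$. Then $\HD(\cE,\cB)=O((\ln sn)^{d+1})$.
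\end{theorem}
\begin{proof}
We run the Glauber dynamics from $X_0\gets D$ for time $\tau=\gamma^{-1}\ln(32/\varepsilon^2)$. Each feature $v$ has a Poisson clock of rate one and an independent random seed. When its clock rings, the feature is resampled given its neighbors, using fresh randomness from its seed.

If the rings occur at $v_1,\dots,v_k$, then the probability over the seeds that $X_\tau\in\cE$ is $(P_{v_1}\cdots P_{v_k}\mathbf1_\cE)(X_0)$. For a uniform $v$, the projection $P_v$ multiplies the squared norm of a mean-zero function by at most $1-\gamma/n$ on average. The number $k$ is Poisson with mean $n\tau$. So the mean squared deviation of this probability from $D(\cE)$ is at most $e^{-\gamma\tau}$. The same holds for $\cB$. By Chebyshev's inequality, with probability at least $3/4$ over $X_0$ and the clocks, both conditional probabilities are at least $\varepsilon/2$.

Next we bound the dependencies. Going backward in time from a feature, add all neighbors of a member whenever that member rings. The resulting set contains every feature whose seed can affect the given one. Going forward in time from a feature, add a neighbor of the set whenever that neighbor rings. The resulting set contains every feature that the given seed can affect. In both processes, the rate of further steps after $j$ steps is at most $\Delta(j+1)$. So the number of steps is dominated by a Yule process of rate $\Delta$, whose size at time $\tau$ is geometric with mean $e^{\Delta\tau}=O(1)$. With probability at least $1/2$, all $2n$ sets therefore have size at most $b=O(\ln 2n)$.

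Fix $X_0$ and clocks that have all these properties. Now $X_\tau$ is a function of independent seeds. Draw two values for each seed, as in the proof of Theorem~\ref{thm:product}. For some choice we obtain sets $\cE',\cB'\subseteq\bits^n$ of volume at least $(\varepsilon/2)^5$.

We may assume that each gate reads at most one test per feature. Each test depends on at most $b$ bits, so it can be written as a DNF or a CNF and merged into the gate that reads it. Thus $\cE'$ is a $(d+1,s+sn2^b)$-set. Theorem~\ref{thm:main} gives $\HD(\cE',\cB')=O((\ln sn)^d)$. Changing one seed changes at most $b$ features.
\end{proof}

As in Corollary~\ref{cor:main}, these distance bounds are bounds on the number of features that an adversary must change to raise the risk from $2\varepsilon$ to $1-\varepsilon$.

\section{Conclusions}
For bounded-depth circuits, robustness is determined by depth and size, and at polynomial size it is far below the geometric limit $\sqrt n$. We found its exact order and matched it with an efficient attack. For general classifiers, polynomial robustness is possible exactly when majority can be computed.

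Several questions remain. When both classes must be robust and $d\ge3$, our upper and lower bounds differ by a factor $\log\log s$, and we do not have a polynomial-time attack at the radius of Theorem~\ref{thm:or}. We have not found the best exponents for modular gates or for Markov random fields. Finally, Theorem~\ref{thm:maj} shows that a robust classifier must contain a mechanism for counting. It would be interesting to locate such a mechanism inside a robustly trained network.

\appendix
\section{Some Useful Facts}

The first lemma is Rossman's criticality bound for circuits, which builds on~\cite{Has14}. See~\cite{Ros19}, and~\cite{HMS23} for a version for formulas that also implies it.

\begin{lemma}[Switching lemma]\label{lem:switch}
For every $d$ there is $\kappa\ge1$ such that the following holds. Let $1\le j\le d$ and $s\ge16$, let $g$ be a $(j,s)$-circuit, and let $S$ be $p$-random. Then for every integer $t\ge0$,
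\[
\Pr[\DT(g\mid\cQ(X,S))\ge t]\le\big(p\kappa(\ln s)^{j-1}\big)^t .
\]
\end{lemma}

\begin{lemma}\label{lem:sens}
Let $g$ be as in Lemma~\ref{lem:switch}, and put $K=\kappa(\ln s)^{j-1}$. Then $\Ex e^{\sens_g(X)/(5K)}\le2$. Moreover, every nonempty set $\cA$ satisfies $\Ex[\sens_g(X)\mid X\in\cA]\le5K\ln(2/\vol(\cA))$.
\end{lemma}
\begin{proof}
Take $p=1/(4K)$. On input $X$, a decision tree for $g$ on $\cQ(X,S)$ must query every sensitive coordinate in $S$. Hence
\[
\Ex(1+p)^{\sens_g(X)}\le\Ex2^{\DT(g\mid\cQ(X,S))}\le\sum_{t\ge0}2^t4^{-t}=2 .
\]
Since $p\le1/4$, we have $\ln(1+p)\ge4p/5=1/(5K)$. The second claim follows by conditioning and Jensen's inequality.
\end{proof}

\begin{lemma}[Reverse hypercontractivity~\cite{MOS13}]\label{lem:reverse}
Let $x$ be drawn from any product distribution. Obtain $y$ from $x$ by resampling each coordinate independently with probability $1/2$. If $\cA$ and $\cB$ have probability at least $\varepsilon$, then $\Pr[x\in\cA,\ y\in\cB]\ge\varepsilon^5$.
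\end{lemma}
At correlation $\rho$ the exponent in~\cite{MOS13} is $(2-\sqrt\rho)/(1-\sqrt\rho)$, which is less than $5$ for $\rho=1/2$.

\begin{lemma}[Circuits and majority]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] \emph{\cite{OW07,Ama09}} For each fixed $d\ge2$, some depth-$d$ circuit of size $\exp(O(N^{1/(2d-2)}))$ agrees with the majority of $N$ bits on at least $99\%$ of the inputs.
\item[(b)] \emph{\cite{AB84,Ajt93}} For every $\theta\in[0,1]$, some circuit of constant depth and size $\mathrm{poly}(M)$ distinguishes the $M$-bit strings whose fraction of ones is at most $\theta$ from those whose fraction is at least $\theta+(\ln M)^{-3}$.
\item[(c)] \emph{\cite{Raz87,Smo87}} For a fixed prime $q$ and a fixed depth $d$, circuits with AND, OR, NOT and $\mathrm{MOD}_q$ gates that compute the majority of $N$ bits have size $\exp(\Omega(N^{1/(2d)}))$.
\end{enumerate}
\end{lemma}

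\end{document}
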